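# Minimally Faithful Inversion of Generative Models: A Proof by Coin Tossing

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized inference requires an inverse of the graphical model that generated the data. The NaMI algorithm of Webb et al. (2018) builds one by simulating variable elimination, and their main theorem states that the result is natural, faithful and minimal. We give a short proof that works directly from the factorization of a Bayesian network, with no clique trees or active trails. Faithfulness comes from splitting a product in two. Minimality comes from a model in which each variable tosses a coin, performs an equality check, and passes any failure to its children. The minimality claim needs a qualification: it holds when every latent variable has an observed descendant, and can fail otherwise. The same argument determines exactly when it holds on an arbitrary graph, and which edges to delete when it does not.

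## 1 Introduction

An inference network $q(\mathbf z\mid\mathbf x)$ samples the latent variables of a model $p(\mathbf x,\mathbf z)$ one at a time, each conditioned on some observations and some earlier samples. These conditioning sets form a graph, called an inverse of the model's Bayesian network (BN). The inverse is *faithful* if it can represent every posterior of the BN, and *minimally faithful* if it needs all of its edges to do so.

Early constructions reversed the edges of the BN and added local connections (Stuhlmüller et al., 2013). Webb et al. (2018) showed that this can be unfaithful and proposed NaMI instead. Their correctness proof builds a clique tree from the elimination, identifies the parents in the inverse with its sepsets, and invokes the separation theorem for clique trees. It then asserts that each sepset is a minimal separating set. This last step fails for some BNs, as does its conclusion (Appendix A).

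Other proofs can be assembled from the literature. Faithfulness follows from a sufficient condition of van Oostrum et al. (2022), which rests on the factorization theory of perfect directed graphs. Minimality can be obtained by combining the fill-path lemma of Rose et al. (1976), the moralization criterion of Lauritzen et al. (1990), and the boundary-DAG theorem of Verma and Pearl (1988). The first two can be replaced by results of Squires et al. (2020, Propositions 1 and 2). They use active trails to show that marginalization follows the elimination rule, except possibly when the removed variable has no remaining descendant.

These routes certify an edge by an active trail. Turning such a trail into a dependent distribution takes further work. Geiger and Pearl (1988) choose a trail with the fewest colliders, attach paths from the colliders to the conditioning set, prove those paths disjoint, and compute a Gaussian determinant.

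In this paper, we pass directly from an undirected path to a dependent distribution. One rule is used at every vertex, and it does not matter how the routes to the conditioning set overlap. The idea of imposing a constraint through an observed child is classical (Pearl, 1988), and building a witness around one path is due to Geiger and Pearl. Our simplification is to let failure spread to all descendants, which removes the case analysis. The other two steps, the fill-path induction and the splitting of a product along a separator, are standard, and we prove both in a few lines.

Our contributions are:

i) a self-contained proof of the correctness of NaMI, whose minimality step compares three outcomes of a coin-tossing model, and

ii) a counterexample to the unqualified theorem, together with an exact criterion, proved by the same argument, that covers every run on every graph.

## 2 Method

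### 2.1 General idea

Let $\mathcal G$ be a directed acyclic graph (DAG) on a finite set $V=X\sqcup Z$ of observed and latent variables. A *family* consists of a vertex and its parents. The *moral graph* joins two distinct vertices when some family contains both, and a *moral path* is a path in this graph. We write $\mathrm{An}(U)$ for $U$ together with its ancestors. A latent is *barren* if it has no observed descendant.

A distribution *factorizes* over $\mathcal G$ if it has the form $p(y)=\prod_{u\in V}p_u(y_u\mid y_{\mathrm{Pa}(u)})$. The independence assertions $\mathcal I(\mathcal G)$ are the conditional independencies that hold in every finite-valued distribution of this form. It is standard that these are exactly the d-separations of $\mathcal G$ (Verma and Pearl, 1988; Meek, 1995). Webb et al. pass between the two descriptions, and we use only the first.

A *stochastic inverse* is a DAG $\mathcal H$ on $V$ with no edges into $X$. It constrains $q(\mathbf z\mid\mathbf x)$ and leaves $q(\mathbf x)$ free. Following van Oostrum et al. (2022), we record this freedom by adding a complete DAG on $X$, and we call the result $\mathcal H^+$.

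**Definition 1.** $\mathcal H$ is *faithful* if $\mathcal I(\mathcal H^+)\subseteq\mathcal I(\mathcal G)$.

**Definition 2.** $\mathcal H$ is *minimally faithful* if it is faithful and deleting any one of its edges makes it unfaithful.

**Definition 3.** $\mathcal H$ is *natural* if, among its edges between latents, either none leads from a variable to one of its descendants in $\mathcal G$, or none leads from a variable to one of its ancestors in $\mathcal G$.

Definition 3 concerns edges between latents, as the original proof does. Appendix A shows that edges out of observations cannot be included.

To prove an edge necessary, it therefore suffices to exhibit one distribution over $\mathcal G$ that violates an independence asserted by the edge's removal. We are free to design a different distribution for each edge.

### 2.2 Obtaining the inverse and certifying its edges

**Algorithm 1** (NaMI; Webb et al., 2018). Let $\mathcal J$ be the moral graph with every vertex unmarked, and let $\mathcal H$ have no edges. While an unmarked latent remains:

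1. Select an unmarked latent $v$.
2. Make the unmarked neighbours of $v$ in $\mathcal J$ its parents in $\mathcal H$.
3. Join these neighbours pairwise in $\mathcal J$, and mark $v$.

Forward-NaMI selects the latents in a topological order, and reverse-NaMI in a reverse topological order. Among the eligible latents, each takes one that adds the fewest edges to $\mathcal J$ (the min-fill rule). Appendix A notes a subtlety in how the published pseudocode enforces the order when observed variables have latent children.

We illustrate the argument on the BN
$$a\to c\leftarrow b,\qquad a\to x_1,\qquad b\to x_2,\qquad c\to x_3,$$
with $x_1,x_2,x_3$ observed. Eliminating $c,a,b$ in turn produces the edge $x_1\to b$.

**Step 1: find a path.** The edge arises from the moral path $b - a - x_1$, whose interior is eliminated before $b$.

**Step 2: check equality along it.** Every variable tosses a coin. The variable $c$ checks that $a=b$, and $x_1$ checks that its own coin equals $a$. A variable fails if its check fails or a parent has failed. Otherwise it reports its coin.

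**Step 3: observe success.** If $x_2=x_3=0$, then $c$ has not failed. The pair $(b,x_1)$ can now be $(0,0)$ or $(1,1)$, but cannot be $(0,1)$. So the edge is needed.

Appendix B carries out these steps in general and proves the following.

**Theorem 1.** *For any DAG $\mathcal G$ and any order of selection, Algorithm 1 returns a stochastic inverse that is*

*(a) natural, if the order is topological or reverse topological;*

*(b) faithful;*

*(c) minimally faithful, if no latent is barren.*

### 2.3 Models with barren latents

If $x_3$ is deleted from the example, a failure at $c$ goes unobserved. The edge $x_1\to b$ becomes unnecessary, but the algorithm still produces it. The remedy is to use only those families whose checks can be seen from the unmarked variables.

Let $z_1,\dots,z_n$ be the order of selection. Put $U_i=X\cup\{z_i,\dots,z_n\}$, so that $U_{n+1}=X$, and let $\mathcal G_i$ be the subgraph of $\mathcal G$ induced by $\mathrm{An}(U_i)$. Define $\mathcal H^\star$ by making $w\in U_{i+1}$ a parent of $z_i$ when the two are joined by a moral path of $\mathcal G_i$ with interior outside $U_i$.

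**Theorem 2.** *For any DAG $\mathcal G$ and any order of selection, $\mathcal H^\star$ is a subgraph of the output $\mathcal H$. A stochastic inverse $\mathcal K$ with $\mathrm{Pa}_{\mathcal K}(z_i)\subseteq U_{i+1}$ for all $i$ is faithful if and only if it contains $\mathcal H^\star$. Consequently:*

- *$\mathcal H^\star$ is minimally faithful, and is natural whenever $\mathcal H$ is;*
- *$\mathcal H$ is minimally faithful if and only if $\mathcal H=\mathcal H^\star$.*

The graph $\mathcal H^\star$ is a known object. Its parent sets are those of the boundary DAG of Verma and Pearl (1988), expressed through the criterion of Lauritzen et al. (1990). Our proof uses neither result.

## 3 Discussion

The edges of NaMI's inverse correspond to moral paths through eliminated variables. Where there is no such path, the joint distribution splits and no edge is needed. Where there is one, equality checks along it make the edge necessary, provided their failures can be seen.

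This also shows what each assumption does. The topological order is used only for naturalness, observed descendants only to detect failures, and the min-fill rule not at all. Parts (b) and (c) of Theorem 1, and all of Theorem 2, therefore apply to any other ordering heuristic, including the restricted orders that Webb et al. propose for semi-supervised and time-series models.

## References

Geiger, D. and Pearl, J. On the logic of causal models. *UAI*, 1988. arXiv:1304.2355.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

Meek, C. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995. arXiv:1302.4973.

Pearl, J. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

Rose, D. J., Tarjan, R. E., and Lueker, G. S. Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing*, 5:266–283, 1976.

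Squires, C., Amaniampong, J., and Uhler, C. Efficient permutation discovery in causal DAGs. arXiv:2011.03610, 2020.

Stuhlmüller, A., Taylor, J., and Goodman, N. Learning stochastic inverses. *NIPS*, 2013.

van Oostrum, J., van Hintum, P., and Ay, N. Inversion of Bayesian networks. arXiv:2212.10649, 2022.

Verma, T. and Pearl, J. Causal networks: Semantics and expressiveness. *UAI*, 1988. arXiv:1304.2379.

Webb, S., Goliński, A., Zinkov, R., Siddharth, N., Rainforth, T., Teh, Y. W., and Wood, F. Faithful inversion of generative models for effective amortized inference. *NeurIPS*, 2018. arXiv:1712.00287.

## A Counterexamples to the unqualified statement

These examples explain the qualifications in Section 2. The proofs in Appendix B do not depend on them.

### A.1 Minimality

A single barren latent can make both modes non-minimal, with no ties in the min-fill rule. Take latents $a,b,c,d$, observations $x_1,\dots,x_4$, and edges
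$$x_1\leftarrow a\to c\leftarrow b\to x_2\leftarrow d,\qquad d\to x_3,\qquad d\to x_4.$$
The table lists the eligible latents and the number of edges each would add. The first entry in each cell is selected.

| Step | Forward-NaMI | Reverse-NaMI |
|---|---|---|
| 1 | $a:2,\ b:4,\ d:5$ | $c:0,\ d:5$ |
| 2 | $b:4,\ d:5$ | $a:1,\ b:2,\ d:5$ |
| 3 | $c:0,\ d:7$ | $b:2,\ d:5$ |
| 4 | $d$ | $d$ |

In both runs, eliminating $a$ joins $x_1$ to $b$, and eliminating $b$ joins $x_1$ to $d$. Hence $\mathcal H$ contains $x_1\to d$.

However, summing out $c$ shows that $(a,x_1)$ is independent of $(b,d,x_2,x_3,x_4)$ in every distribution over $\mathcal G$. Thus $p(d\mid x_1,\dots,x_4)=p(d\mid x_2,x_3,x_4)$, and the inverse stays faithful when $x_1\to d$ is deleted.

### A.2 Naturalness

On the chain $a\to b\to x$, reverse-NaMI produces both $a\to b$ and $x\to b$. One edge leads to a descendant and the other to an ancestor. Definition 3 must therefore leave out edges from observations.

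The published pseudocode makes a latent eligible once its latent parents are marked, or its latent children in reverse mode. This gives a topological or reverse topological order whenever no directed path between latents passes through an observation. In particular, it does so when $\mathcal G$ has no edges from $X$ to $Z$.

On other graphs, the pseudocode respects ancestry along paths of latents, and our proof of (a) gives naturalness for that notion of ancestry. To respect all ancestry, it must wait for all latent ancestors, or descendants in reverse mode. For example, on
$$t\to u\to x_1\to w\to x_2,\qquad u\to x_2,\qquad u\to x_3,$$
the forward pseudocode selects $t,w,u$ and produces both $u\to t$ and $u\to w$. Faithfulness and minimality are unaffected, since we prove them for every order.

## B Theory

We use one elementary fact.

**(F)** *Fix a topological order of a DAG. A distribution factorizes over the DAG if and only if the conditional distribution of each variable given its predecessors depends only on its parents.*

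For "only if", sum out the later variables, starting from the last. For "if", apply the chain rule. Throughout, we condition only on values of positive probability.

### B.1 Moral paths and independence

**Lemma 1.** *Let $v\in U\subseteq V$. Let $N$ be the set of vertices of $U\setminus\{v\}$ joined to $v$ by a moral path with interior outside $U$.*

*(i) The assertion $v\perp U\setminus(N\cup\{v\})\mid N$ belongs to $\mathcal I(\mathcal G)$.*

*(ii) If $\mathrm{An}(U)=V$ and $w\in N$, the assertion $v\perp w\mid U\setminus\{v,w\}$ does not belong to $\mathcal I(\mathcal G)$.*

*Proof.* (i) Delete $U\setminus\{v\}$ from the moral graph, and let $C$ be the component of $v$. Every moral neighbour of $C$ outside $C$ lies in $N$, so every family that meets $C$ lies in $C\cup N$. Grouping the factors of $p$ by whether their family meets $C$ gives
$$p(y)=f(y_C,y_N)\,g(y_{V\setminus C}).$$
Therefore $p(y_C\mid y_{V\setminus C})=f(y_C,y_N)/\sum_{y'_C}f(y'_C,y_N)$, which involves the conditioning variables only through $y_N$. Since $C\cap U=\{v\}$, the assertion follows.

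(ii) Let $P$ be a moral path from $v$ to $w$ with interior outside $U$. Generate values in $\{0,1,*\}$ in a topological order of $\mathcal G$, by the following rule.

> Each variable provisionally takes the value of an independent fair coin. It changes its value to $*$ if a parent has value $*$, or if two members of its family that lie on $P$ have different values.

Each value depends only on the parents and a private coin, so the distribution factorizes over $\mathcal G$.

The outcomes containing no $*$ are exactly the binary assignments that are constant on $P$. Indeed, coins showing such an assignment pass every check. Conversely, any two consecutive vertices of $P$ share a family and so are compared.

Moreover, $*$ passes to all descendants. As $\mathrm{An}(U)=V$, an outcome with no $*$ on $U$ has no $*$ anywhere.

Now condition on all variables of $U\setminus\{v,w\}$ being $0$, and consider $(y_v,y_w)$.

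- The value $(0,0)$ is possible: take $0$ everywhere.
- The value $(1,1)$ is possible: take $1$ on $P$ and $0$ elsewhere.
- The value $(0,1)$ is impossible: the outcome would contain no $*$, and so would be constant on $P$.

Hence $v$ and $w$ are conditionally dependent. ∎

The argument for (i) also applies to densities, with an integral in place of the sum.

### B.2 Proof of correctness

*Proof of Theorem 1.* We first check that $\mathcal H$ is a stochastic inverse. Every edge leads from a vertex of $U_{i+1}$ into $z_i$, for some $i$. So no edge enters $X$, and $\mathcal H^+$ has a topological order that lists $X$ and then $z_n,\dots,z_1$. The predecessors of $z_i$ in this order are $U_{i+1}$.

Next, an edge between latents points to the one selected earlier. It therefore never points to a descendant if the order is topological, and never to an ancestor if the order is reverse topological. This proves (a).

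For the remaining parts, we use the fill-path invariant of Rose et al. (1976):

> Two unmarked vertices are adjacent in $\mathcal J$ exactly when a moral path with marked interior joins them.

It holds initially. When $v$ is marked, a path that newly qualifies passes through $v$ and splits there into two paths that already qualified. Its ends are thus neighbours of $v$, and the algorithm joins them. Conversely, if the algorithm joins two neighbours of $v$, their paths to $v$ form a walk with marked interior, which contains a qualifying path. This proves the invariant, and shows that
$$\mathrm{Pa}_{\mathcal H}(z_i)\ \text{ is the set } N \text{ of Lemma 1 for } v=z_i,\ U=U_i. \tag{1}$$

Let $p$ factorize over $\mathcal G$. By (1) and Lemma 1(i), the conditional distribution of $z_i$ given $U_{i+1}$ depends only on $\mathrm{Pa}_{\mathcal H}(z_i)$. Each observed variable has all its predecessors as parents in $\mathcal H^+$. By (F), $p$ factorizes over $\mathcal H^+$ and so satisfies $\mathcal I(\mathcal H^+)$. This proves (b).

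Finally, suppose that no latent is barren, so that $\mathrm{An}(U_i)\supseteq\mathrm{An}(X)=V$. If an edge $w\to z_i$ is deleted, then by (F) the resulting graph asserts $z_i\perp w\mid U_{i+1}\setminus\{w\}$. By (1) and Lemma 1(ii), $\mathcal G$ does not. This proves (c). ∎

### B.3 Arbitrary graphs

*Proof of Theorem 2.* Every moral path of $\mathcal G_i$ is a moral path of $\mathcal G$, so (1) gives $\mathcal H^\star\subseteq\mathcal H$.

Summing out the variables outside $\mathrm{An}(U_i)$, children first, turns a distribution over $\mathcal G$ into one over $\mathcal G_i$. Every distribution over $\mathcal G_i$ arises in this way, since the other variables can be made constant. Thus $\mathcal G$ and $\mathcal G_i$ make the same assertions about $U_i$. Both parts of Lemma 1 apply to $\mathcal G_i$ with $v=z_i$ and $U=U_i$, and there $N=\mathrm{Pa}_{\mathcal H^\star}(z_i)$.

If $\mathcal K$ contains $\mathcal H^\star$, then by Lemma 1(i) and (F) every distribution over $\mathcal G$ factorizes over $\mathcal K^+$, so $\mathcal K$ is faithful. If $\mathcal K$ omits an edge $w\to z_i$ of $\mathcal H^\star$, then $\mathcal K^+$ asserts $z_i\perp w\mid U_{i+1}\setminus\{w\}$, so $\mathcal K$ is unfaithful by Lemma 1(ii).

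The two consequences follow by applying this equivalence to the subgraphs of $\mathcal H$, and noting that deleting edges preserves naturalness. ∎
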